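# The Optimal Exponent in the Dvoretzky–Kiefer–Wolfowitz Inequality and for High-Dimensional Sample Quantiles of φ-Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider identically distributed real observations whose φ-mixing coefficients have sum at most $\varphi<\infty$. We prove that $\mathbf P(\sup_x|\hat F_n(x)-F(x)|\ge t)\le C\exp\{-2nt^2/(1+4\varphi)\}$ for all $n$ and $t>0$, with an absolute constant $C$. Examples show that no estimator admits a larger constant in the exponent. For small deviations in rank at a fixed quantile level $q$, the minimax variance factor is $q(1-q)+2\varphi\min(q,1-q)$. Hence, for $\varphi>0$, the factor $(1+4\varphi)q(1-q)$ of Peng and Han is optimal only at the median. We also find the exact constant for the largest rank error among $L$ coordinates when $L\to\infty$ and $\log L=o(n)$.

**Keywords:** sample quantiles; φ-mixing sequence; Dvoretzky–Kiefer–Wolfowitz inequality; minimax lower bound

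## 1. Introduction

Let $\mathbf X_k=(X_{1k},\dots,X_{Lk})$, $1\le k\le n$, be observations whose dimension $L$ may far exceed $n$, such as the returns of many assets. Heavy tails make quantiles natural summaries of such data, and several quantile levels are usually needed at once. Peng and Han [1] studied the case where each coordinate has φ-mixing coefficients with finite sum $\varphi$. For a fixed level $q$ and small deviations $t$, they gave a bound with exponent $-(1+o(1))nt^2/b_q$, where $b_q=2(1+4\varphi)q(1-q)$. We ask how far this exponent can be improved by any estimator, and whether it holds for all levels simultaneously.

For independent observations, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [2] bounds the tail of $\sup_x|\hat F_n(x)-F(x)|$ by $Ce^{-2nt^2}$, and Massart [3] showed that $C=2$ suffices. For φ-mixing sequences, the bounded difference method [4–6] gives the exponent $-2nt^2/(1+2\varphi)^2$ for deviations of this supremum above its mean. Kontorovich and Weiss [7] used that method for hidden Markov chains. Samson [8] treated empirical processes under summability of the square roots of the coefficients, and Paulin [9] obtained bounds linear in the mixing time of a Markov chain. Both lose a numerical factor in the exponent. Recently, Jerison [10] gave data-dependent bands for regenerative chains.

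Sharper results are known for a single sum. These include Rio's inequality [11, Corollary 2.1], the optimal bounds for Markov chains with a spectral gap [12,13], and moderate deviation principles for a fixed stationary sequence [14]. To our knowledge, the optimal DKW exponent under φ-mixing has not been determined before. We obtain it without stationarity or a Markov assumption, with no centering term and no polynomial prefactor.

Section 2 states the results, and Section 3 contains the lemmas. The theorems are proved in Section 4, which ends with a corollary for high-dimensional observations.

## 2. Main Results

Let $\{X_k,k\ge1\}$ be real random variables with a common law $\pi$ and distribution function $F$. Put $\mathfrak F_i=\sigma(X_1,\dots,X_i)$, with $\mathfrak F_0$ trivial, and
$$\varphi(m)=\sup\{|\mathbf P(B|A)-\mathbf P(B)|:\ i\ge1,\ A\in\mathfrak F_i,\ \mathbf P(A)>0,\ B\in\sigma(X_k,k\ge i+m)\}.$$
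For $0\le\varphi<\infty$, let $\mathcal P(\varphi)$ be the class of all such sequences with $\sum_{m\ge1}\varphi(m)\le\varphi$. Write
$$v=1+4\varphi,\qquad \sigma_q^2=q(1-q)+2\varphi\min(q,1-q).$$

Let $\hat F_n$ be the empirical distribution function, $\hat x_n(q)=\inf\{x:\hat F_n(x)\ge q\}$, and $D_n=\sup_x|\hat F_n(x)-F(x)|$. To cover continuous and discrete laws together, we use the *rank error*
$$d(x,q)=\operatorname{dist}\big(q,[F(x-),F(x)]\big).$$
It equals $|F(x)-q|$ for continuous $F$. Since $\hat F_n(\hat x_n(q)-)\le q\le\hat F_n(\hat x_n(q))$,
$$\sup_{0<q<1}d(\hat x_n(q),q)\le D_n.\tag{1}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $\varphi\ge0$.*

*(i) For every sequence in $\mathcal P(\varphi)$, every $n\ge1$ and every $t>0$,*
$$\mathbf P(D_n\ge t)\le C\exp\Big\{-\frac{2nt^2}{1+4\varphi}\Big\}.\tag{2}$$

*(ii) For every sequence in $\mathcal P(\varphi)$, all integers $n,K\ge1$ and every $s>0$,*
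$$\mathbf P\Big(\sqrt{n/v}\,D_n>\frac2{\sqrt K}+\Big(1+\frac1K\Big)s\Big)\le2Ke^{-2s^2}.$$

*(iii) The number $2/(1+4\varphi)$ in (2) cannot be increased, even if $C$ may depend on $\varphi$ and $\hat F_n$ is replaced by any other estimator.*

**Theorem 2.** *Fix $\varphi\ge0$, $0<q<1$ and $0<\varepsilon<1$. There are $t_0,c>0$, depending only on these numbers, such that for all $n\ge1$ and $0<t\le t_0$,*
$$\sup_{\mathcal P(\varphi)}\mathbf P\big(d(\hat x_n(q),q)\ge t\big)\le4\exp\Big\{-(1-\varepsilon)\frac{nt^2}{2\sigma_q^2}\Big\},\tag{3}$$
*and every estimator $\tilde x=\tilde x(X_1,\dots,X_n)$ satisfies*
$$\sup_{\mathcal P(\varphi)}\mathbf P\big(d(\tilde x,q)\ge t\big)\ge c\exp\Big\{-(1+\varepsilon)\frac{nt^2}{2\sigma_q^2}\Big\}.\tag{4}$$
*In (4) it suffices to use two stationary sequences, which depend on $t$ but not on $n$. Their marginals can be taken both continuous or both discrete.*

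## 3. Preliminary Lemmas

Below, $C$ and $c$ denote positive absolute constants unless stated otherwise. Fix $n$ and a sequence in $\mathcal P(\varphi)$. For bounded $\psi$, write $\pi\psi=\int\psi\,d\pi$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. Following Gordin [15], put
$$R_i\psi=\sum_{k=i+1}^n\big(\mathbf E[\psi(X_k)|\mathfrak F_i]-\pi\psi\big).$$
Then $R_0=R_n=0$, and almost surely
$$|R_i\psi|\le\varphi\operatorname{osc}\psi,\qquad \mathbf E[\psi(X_i)+R_i\psi\,|\mathfrak F_{i-1}]=\pi\psi+R_{i-1}\psi.\tag{5}$$
On the step functions of a fixed finite partition, $R_i$ is a random linear functional. There the inequality in (5) holds for all $\psi$ simultaneously, and the identity holds for bounded $\mathfrak F_{i-1}$-measurable $\psi$.

For $0<p<1$ and $H\ge0$, the *$(p,H)$-chain* is the stationary Markov chain $(\xi_i)_{i\ge0}$ on $\{0,1\}$ with
$$\mathbf P(\xi_i=1|\xi_{i-1})=\frac{p+H\xi_{i-1}}{1+H}.$$
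It has mean $p$, and its transition matrix $P$ has second eigenvalue $\rho=H/(1+H)$. Its mixing coefficients are $\max(p,1-p)\rho^m$, with sum $\max(p,1-p)H$.

Put $B_n=\xi_1+\dots+\xi_n$. Let $\theta$ be the largest eigenvalue of the matrix $(P(a,b)e^{\lambda b})_{a,b}$, and set $\Lambda_p(\lambda)=\log\theta-\lambda p$. We use the known bounds [12; 13, Section 4]
$$\mathbf Ee^{\lambda(B_n-np)}\le e^{n\Lambda_p(\lambda)},\qquad\Lambda_p(\lambda)\le(1+2H)\lambda^2/8.\tag{6}$$

The first lemma compares an adapted sequence with this chain. The use of a two-state comparison comes from León and Perron [12], and the backward induction is in the spirit of Bentkus [16].

**Lemma 1.** *Let $H>0$ and $0<p<1$. Suppose that $Y_i\in[0,1]$ and $r_i\in[0,H]$ are adapted to a filtration $(\mathfrak F_i)$, and*
$$\mathbf E[Y_i+r_i|\mathfrak F_{i-1}]\le p+r_{i-1},\qquad1\le i\le n.\tag{7}$$
*Put $S_i=Y_1+\dots+Y_i$. Then, for every convex nondecreasing $f\ge0$,*
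$$\mathbf Ef(S_n)\le p^{-1}\mathbf Ef(B_n+H).\tag{8}$$
*If moreover $r_0=r_n$ is a constant, then $\mathbf Ee^{\lambda(S_n-np)}\le e^{n(1+2H)\lambda^2/8}$ for $\lambda\ge0$.*

**Proof.** For $a\in\{0,1\}$, define the convex functions
$$f_{i,a}(s)=\mathbf E[f(s+\xi_{i+1}+\dots+\xi_n+H\xi_n)\,|\,\xi_i=a].$$
Put $\beta_i=(f_{i,1}-f_{i,0})/H$. Conditioning on one step gives
$$(1+H)\beta_{i-1}(s)=f_{i,1}(s+1)-f_{i,0}(s),\qquad f_{i-1,a}=f_{i,0}+(p+Ha)\beta_{i-1}.\tag{9}$$
We claim that
$$0\le\beta_i(s)\le\beta_{i-1}(s)\le\beta_i(s+1).\tag{10}$$
For $i=n$, these are the slopes of $f$ over $[s,s+H]$, $[s,s+1+H]$ and $[s+1,s+1+H]$, so (10) holds. Next, (9) yields
$$(1+H)\beta_{i-2}(s)=(H+p)\beta_{i-1}(s+1)+(H+1-p)\beta_{i-1}(s)-H\beta_i(s+1).$$
If (10) holds at $i$, then $\beta_i(s+1)$ lies in $[\beta_{i-1}(s),\beta_{i-1}(s+1)]$. Hence so does $\beta_{i-2}(s)$, which completes the induction.

Let $V_i(s,r)=f_{i,0}(s)+r\beta_i(s)$. For $(y,r)\in[0,1]\times[0,H]$ we have
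$$V_i(s+y,r)\le f_{i,0}(s)+(y+r)\beta_{i-1}(s).$$
Indeed, the left side minus the right side is convex in $y$ and affine in $r$, so it suffices to check the corners. Equality holds at $(0,0)$ and $(1,H)$, and the other two corners follow from (10).

By (7) and (9), $V_i(S_i,r_i)$ is therefore a supermartingale. Thus $\mathbf Ef(S_n)\le\mathbf EV_n(S_n,r_n)\le f_{0,1}(0)$, which gives (8).

If $r_0=r_n$ is constant, the concatenation of $k$ independent copies still satisfies (7). Apply (8) and (6) to it with $f(s)=e^{\lambda s}$, take $k$-th roots, and let $k\to\infty$. □

The next lemma is the main step. It bounds a maximum of the empirical process by a single sum satisfying (7). Smoothing a maximum by a random perturbation is an idea from online learning [17,18]. The exponential weights below are chosen to absorb the additional error caused by dependence.

**Lemma 2.** *Let $0<\delta\le b\le1$, and let $x_0<\dots<x_m$ satisfy $F(x_j)\in[b-\delta,b]$. Put*
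$$H=2\varphi,\qquad\epsilon=\sqrt{v\delta/n},\qquad p=\frac{b+\epsilon}{1+\delta}.$$
*There are adapted $Y_i\in[0,1]$ and $r_i\in[0,H]$ satisfying (7), with $r_0=r_n$ constant, such that almost surely*
$$\max_j n\big(\hat F_n(x_j)-F(x_j)\big)\le2\sqrt{nv\delta}+(1+\delta)(S_n-np).\tag{11}$$

**Proof.** Put $u_j=F(x_j)$ and $u=(u_0,\dots,u_m)$. After removing duplicates, we may assume $u_0<\dots<u_m$. Let $a(x)=\min\{j:x\le x_j\}$, with $a(x)=m+1$ if $x>x_m$. We identify functions of $a$ with step functions of $x$, and put $\pi_a=\mathbf P(a(X_1)=a)$. Define
$$e_a=(I(j\ge a))_{0\le j\le m},\qquad Z_i=\sum_{k\le i}(e_{a(X_k)}-u).$$
The left side of (11) is the largest coordinate of $Z_n$.

*Step 1: two deterministic inequalities.* Let $h=1+\varphi$. For $w\in\mathbb R^{m+1}$ and $0\le a\le m$, put
$$M=\max_jw_j,\qquad\gamma_a=\max_{j\ge a}w_j-M,\qquad\chi_a=e^{\gamma_a/h},$$
and let $\chi_{m+1}=0$. Then $1=\chi_0\ge\dots\ge\chi_{m+1}$.

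Fix $a\le m$, and let primes denote values at $w+e_a$. We have $M'-M=(1+\gamma_a)_+$ and $\gamma_a'=\min(\gamma_a+1,0)$. For $l\ge a$ we have $\chi_l'=\chi_l\chi_a'/\chi_a$, and for $l<a$ we have $\chi_l'=\max(\chi_l,\chi_a')$. Hence
$$0\le\chi_l'-\chi_l\le\chi_a'-\chi_a\quad\text{for all }l.\tag{12}$$
Also,
$$M'-M+\varphi(\chi_a'-\chi_a)\le\chi_a.\tag{13}$$
For $\gamma_a\ge-1$, this says $h+\gamma_a\le he^{\gamma_a/h}$. For $\gamma_a<-1$, it says $h-1\le he^{-1/h}$. Both follow from $1+x\le e^x$. For $a=m+1$, (12) and (13) are trivial.

*Step 2: smoothing.* Let $W_0=0$ and $W_j=G_1+\dots+G_j$, where the $G_a$ are independent $N(0,nv\pi_a)$ variables. By the reflection principle for Brownian motion, $\mathbf E\max_jW_j\le\sqrt{nv\delta}$. Define the deterministic functions
$$g(z)=\mathbf EM(z+W),\qquad\psi_z(a)=\mathbf E\chi_a(z+W)\in[0,1].$$
Averaging (12) and (13) gives
$$g(z+e_a)-g(z)+\varphi\operatorname{osc}(\psi_{z+e_a}-\psi_z)\le\psi_z(a).\tag{14}$$

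Put $\kappa=\sqrt{\delta/(nv)}$. Adding a constant to all coordinates does not change $\chi_a$. Thus replacing $z$ by $z-u$ has the same effect on $\psi_z$ as shifting each $G_a$ by $-\pi_a$. This shift has Kullback–Leibler divergence at most $\kappa^2/2$. Pinsker's inequality gives
$$\operatorname{osc}(\psi_{z-u}-\psi_z)\le\kappa.\tag{15}$$

Now evaluate $\gamma_a$ and $\chi_a$ at $z+W$, and let $J$ be the almost surely unique index of its largest coordinate. Then
$$g(z+u)-g(z)\ge\mathbf Eu_J=\sum_{a=0}^m\pi_a\mathbf P(\gamma_a=0)=\pi\psi_z-\sum_{a=1}^m\pi_a\mathbf E[\chi_a;\gamma_a<0].$$
Almost everywhere, $\partial\chi_a/\partial G_a=h^{-1}\chi_aI(\gamma_a<0)$. By Gaussian integration by parts, the last sum equals
$$\frac h{nv}\,\mathbf E\sum_{a=1}^mG_a\chi_a=\frac h{nv}\,\mathbf E\sum_{j=0}^mW_j(\chi_j-\chi_{j+1})\le\frac h{nv}\,\mathbf E\max_jW_j\le h\kappa.$$
Therefore
$$g(z)-g(z+u)\le-\pi\psi_z+h\kappa.\tag{16}$$

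*Step 3: the adapted variables.* Let $\Psi_i=\psi_{Z_i-u}$, which is $\mathfrak F_i$-measurable. Apply (14) and (16) at $z=Z_{i-1}-u$, and (15) at $z=Z_i$. Since $(h+\varphi)\kappa\le\epsilon$, we obtain
$$g(Z_i)-g(Z_{i-1})+\varphi\operatorname{osc}(\Psi_i-\Psi_{i-1})\le\Psi_{i-1}(X_i)-\pi\Psi_{i-1}+\epsilon.\tag{17}$$
Set
$$Y_i=\frac{g(Z_i)-g(Z_{i-1})+b}{1+\delta},\qquad r_i=\frac{\varphi+R_i\Psi_i}{1+\delta}.$$
Every coordinate of $Z_i-Z_{i-1}$ lies in $[-b,1-b+\delta]$, so $Y_i\in[0,1]$. By (5), $r_i\in[0,H]$ and
$$R_i\Psi_i\le R_i\Psi_{i-1}+\varphi\operatorname{osc}(\Psi_i-\Psi_{i-1}).$$
Together with (17) and the identity in (5), this proves (7). Clearly $r_0=r_n=\varphi/(1+\delta)$.

Finally, Jensen's inequality gives
$$M(Z_n)\le g(Z_n)=g(0)+n\epsilon+(1+\delta)(S_n-np),$$
and $g(0)+n\epsilon\le2\sqrt{nv\delta}$. □

**Lemma 3.** *Let $H=2\varphi>0$, $0<t\le0.99$, $\tau=t\sqrt{n/v}\ge1$ and $\lambda=4t/v$. For the $(p,H)$-chain, put $U=\lambda(B_n-np-nt)+23$. Let $\delta_0=10^{-5}$. There is $p_*\in[0,1]$, not depending on $p$, such that*
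$$\mathbf EU_+\le\begin{cases}C\tau^{-1}\exp\{-2\tau^2-c\tau^2(p-p_*)^2\},&\delta_0\le p\le1-\delta_0,\\ C\exp\{-2.005\tau^2\},&\text{otherwise.}\end{cases}$$

**Proof.** Put $z=e^\lambda-1$, $T=1+\rho e^\lambda+(1-\rho)pz$ and $\Delta=T^2-4\rho e^\lambda$. Then $\theta=(T+\sqrt\Delta)/2$, so
$$\partial_p\Lambda_p(\lambda)=(1-\rho)z\Delta^{-1/2}-\lambda,\qquad\partial_p^2\Lambda_p(\lambda)=-(1-\rho)^2z^2T\Delta^{-3/2}.\tag{18}$$
We have $1/v\le1-\rho\le2/v$ and $\lambda\le z\le C/v$. Hence
$$\Delta=(1-\rho e^\lambda)^2+2(1+\rho e^\lambda)(1-\rho)pz+(1-\rho)^2p^2z^2\le C/v^2,$$
and $\partial_p^2\Lambda_p(\lambda)\le-cv\lambda^2$. Let $p_*$ maximize $\Lambda_p(\lambda)$ on $[0,1]$. Since $\lambda nt=4\tau^2$ and $nv\lambda^2=16\tau^2$, (6) gives
$$\mathbf Ee^U\le C\exp\{-2\tau^2-c\tau^2(p-p_*)^2\}.\tag{19}$$

*Central values of $p$.* Let $d\mathbf Q=e^Ud\mathbf P/\mathbf Ee^U$. We claim that every interval $J$ of length $v$ satisfies
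$$\mathbf Q(B_n\in J)\le C\sqrt{v/n}.\tag{20}$$
Put $m=\lceil v\rceil$, so that $1\le(1-\rho)m\le2$. The claim is trivial if $n<6m$. Otherwise, condition on $\xi_0,\xi_{6m},\xi_{12m},\dots$ up to time $n$. Under $\mathbf Q$, the sums over the resulting blocks are conditionally independent.

For all states $a,b$ we have
$$P^m(a,b)\ge(1-\rho^m)\delta_0\ge\delta_0/2,\qquad P(a,a)\ge\rho+(1-\rho)\delta_0\ge\delta_0^{1-\rho}.$$
So, given its endpoints, a full block equals $a$ at all of its positions $m,\dots,5m$ with $\mathbf P$-probability at least $\delta_0^{10}/4$. Passing to $\mathbf Q$ costs at most a factor $e^{6m\lambda}\le e^{48}$. Each full block sum is thus at most $2m$ with conditional probability at least $c$, and at least $4m$ with conditional probability at least $c$.

The Kolmogorov–Rogozin inequality [19] states that if each of $k$ independent variables gives mass at most $1-c$ to every interval of length $v$, then their sum gives mass at most $C/\sqrt{ck}$ to every such interval. This proves (20).

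By (20), $\mathbf Q(k\le U\le k+1)\le C/\tau$ for every $k$. Hence $\mathbf E_{\mathbf Q}[U_+e^{-U}]\le C/\tau$. Multiplying by (19) proves the first case.

*Remaining values of $p$.* Take $\mu=2.01t/v$, and now let $z=e^\mu-1$. We have $1/\mu-1/2\le1/z\le1/\mu$ and $v\mu/2\le0.995$. In particular $\rho e^\mu<1$, so $\Lambda_0(\mu)=\Lambda_1(\mu)=0$. By (18) with $\mu$ in place of $\lambda$, the function $p\mapsto\Lambda_p(\mu)$ is concave. Its slopes at $0$ and $1$ are
$$(1/z-H)^{-1}-\mu\le100v\mu^2,\qquad(1/z+1+H)^{-1}-\mu\ge-v\mu^2.$$
Hence $n\Lambda_p(\mu)\le100\delta_0nv\mu^2\le0.005\tau^2$. Since $(\lambda y+23)_+\le Ce^{\mu y}$ for all $y$, and $\mu nt=2.01\tau^2$, the second case follows from (6). □

**Lemma 4.** *Let $A$ be a Borel set, $p=\pi(A)$, and $N(A)=\sum_{i\le n}I(X_i\in A)$.*

*(i) If $z\ge0$ and $\varphi z<1$, then $\mathbf E(1+z)^{N(A)}\le\exp\{npz/(1-\varphi z)\}$.*

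*(ii) For each $\eta>0$ there is $\lambda_0=\lambda_0(\varphi,\eta)>0$ such that*
$$\mathbf Ee^{\lambda(N(A)-np)}\le2\exp\{n\lambda^2(\sigma_p^2+\eta)/2\},\qquad0\le\lambda\le\lambda_0.$$

**Proof.** (i) Expand $\prod_i(1+zI(X_i\in A))$. For $i_1<\dots<i_k$,
$$\mathbf P(X_{i_1},\dots,X_{i_k}\in A)\le p\prod_{l=2}^k\big(p+\varphi(i_l-i_{l-1})\big).$$
Expand this product too, and let each factor $p$ start a new group of indices. The possible groups starting at a given index have total weight at most $pz\sum_{l\ge0}(\varphi z)^l$. Different groups start at different indices, so the whole sum is at most $(1+pz/(1-\varphi z))^n$.

(ii) Let $T_{a,b}=\sum_{a<i\le b}(I(X_i\in A)-p)$. Conditioning on $X_i\in A$, or on its complement, bounds the covariance of two summands at lag $k$ by $\min(p,1-p)\varphi(k)$. Hence $\mathbf ET_{a,b}^2\le(b-a)\sigma_p^2$. By (5), $M_i=T_{0,i}+R_iI_A$ is a martingale with increments bounded by $1+2\varphi$, and $|M_i-T_{0,i}|\le\varphi$.

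Take an integer $k\ge2$, and put $m=k^3$ and $V=T_{a+k,a+m}^2/m$. Azuma's inequality gives $\mathbf E[V^2|\mathfrak F_a]\le C_\varphi$, a constant depending only on $\varphi$. We have $V\le\min(V,\sqrt k)+V^2/\sqrt k$, and $\varphi(k)\le\varphi/k$ by monotonicity. Thus
$$\mathbf E[V|\mathfrak F_a]\le\sigma_p^2+(\varphi+C_\varphi)/\sqrt k.$$
Also $|M_{a+m}-M_a-T_{a+k,a+m}|\le k+2\varphi=o(\sqrt m)$. For $k$ large in terms of $\varphi$ and $\eta$, it follows that
$$\mathbf E[(M_{a+m}-M_a)^2|\mathfrak F_a]\le m(\sigma_p^2+\eta/2).$$
These block increments are conditionally centered and bounded by $m+2\varphi$. For small $\lambda_0$, each full block therefore contributes a factor at most $\exp\{m\lambda^2(\sigma_p^2+\eta)/2\}$, and the final incomplete block at most $2$. Since $M_n=N(A)-np$, the result follows. □

## 4. Proofs of Main Results

**Proof of Theorem 1(i) and (ii).** We may assume $\varphi>0$, since the case $\varphi=0$ follows by a limit. The sequence $(-X_k)$ is also in $\mathcal P(\varphi)$, so it suffices to treat $D_n^+=\sup_x(\hat F_n(x)-F(x))$. By right continuity and monotone convergence, a uniform bound over finite sets of points $x$ gives the same bound for $\mathbf P(D_n^+>t)$. Continuity of the bound in $t$ then covers $\{D_n^+\ge t\}$.

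Let $\delta=1/K$. Divide the points into $K$ cells according to $F(x)\in[(k-1)\delta,k\delta]$. Apply Lemma 2 in each cell, with $p_k=(k\delta+\epsilon)/(1+\delta)$.

For (ii), Lemma 1 gives $\mathbf P(S_n-np_k>s\sqrt{nv})\le e^{-2s^2}$ when $p_k<1$. The event is empty when $p_k\ge1$. Now use (11) and sum over the cells and the two signs.

For (i), put $\tau=t\sqrt{n/v}$. We may assume $\tau\ge1$ and $t\le1$.

*Case $t\le0.99$.* We balance the number of cells against a refined tail bound, as Talagrand [20] does for independent observations. Take $K=\lfloor\tau^2\rfloor$ and $\lambda=4t/v$. Then $\tau^{-2}\le\delta\le2\tau^{-2}$ and $\epsilon\le t\delta$, so $\delta/2\le p_k<1$. Moreover,
$$\lambda\big(nt\delta+2\sqrt{nv\delta}\big)=4\tau^2\delta+8\tau\sqrt\delta\le20.$$
If $\hat F_n-F$ exceeds $t$ in cell $k$, then (11) gives $\lambda(S_n-np_k-nt)+21\ge1$. By (8) and $\lambda H\le2$, this has probability at most $p_k^{-1}\mathbf EU_+$, with $U$ as in Lemma 3 for $p=p_k$. Consequently,
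$$\mathbf P(D_n^+>t)\le\frac C\tau e^{-2\tau^2}\sum_{k=1}^Ke^{-c\tau^2(p_k-p_*)^2}+C\tau^4e^{-2.005\tau^2}.$$
The $p_k$ are spaced at least $1/(2\tau^2)$ apart, so the sum is at most $C\tau$. The right side is thus at most $Ce^{-2\tau^2}$.

*Case $0.99<t\le1$.* The set $A=\{x:F(x)\le0.01\}$ has $\pi(A)\le0.01$, and $D_n^+>t$ implies $N(A)\ge0.99n$. Take $\lambda=3/v$ and $z=e^\lambda-1$. From $\sinh x\le xe^{x^2/6}$ we get $x^2\coth^2x\ge1+2x^2/3$. Hence
$$\lambda\Big(\frac1z-\varphi\Big)=\frac\lambda2\coth\frac\lambda2-\frac{\lambda+3}4\ge\sqrt{1+\frac{\lambda^2}6}-\frac{\lambda+3}4\ge\sqrt{\frac58}-\frac34>\frac1{25},$$
where the second inequality is Cauchy–Schwarz. Lemma 4(i) now gives
$$\mathbf P(D_n^+>t)\le e^{-n\lambda(0.99-0.25)}=e^{-2.22n/v}\le e^{-2\tau^2}.\qquad\square$$

**Proof of Theorem 2.** *Upper bound.* Let $A=\{x:F(x)\le q-t\}$ and $A'=\{x:F(x-)\ge q+t\}$. If $d(\hat x_n(q),q)\ge t$, then $N(A)\ge nq$ or $N(A')\ge n(1-q)$.

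We have $p=\pi(A)\le q-t$ and $\sigma_p^2\le\sigma_q^2+v(q-p)$. For small $t$, Lemma 4(ii) with $\lambda=t/\sigma_q^2$ gives
$$\mathbf P(N(A)\ge nq)\le2\exp\Big\{-\frac{nt^2}{2\sigma_q^2}\Big(1-v\lambda-\frac\eta{\sigma_q^2}\Big)\Big\}.$$
The same bound holds for $A'$, since $\pi(A')\le1-q-t$ and $\sigma_{1-q}=\sigma_q$. Choosing $\eta$ and then $t_0$ small proves (3).

*Lower bound.* Choose $0\le H<\varphi/\max(q,1-q)$, or $H=0$ if $\varphi=0$. The number $s^2=q(1-q)(1+2H)$ can be made arbitrarily close to $\sigma_q^2$. Let $\mathbf P_0$ be the law of the $(q,H)$-chain. Under this law, $\operatorname{Var}B_n\le ns^2$. The function $\Lambda_q$ is analytic, with $\Lambda_q(\lambda)=s^2\lambda^2/2+O(\lambda^3)$.

Let $w_\lambda$ be the positive right eigenvector of $(P(a,b)e^{\lambda b})_{a,b}$ with $w_\lambda(0)=1$. Define the transition matrix
$$P_\lambda(a,b)=\frac{P(a,b)e^{\lambda b}w_\lambda(b)}{\theta\,w_\lambda(a)}.$$
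Its stationary mean is $q+\Lambda_q'(\lambda)$. For small $t$, choose $\lambda_\pm=\pm t/s^2+O(t^2)$ so that this mean is $q\pm t$. Let $\mathbf P_\pm$ be the laws of the two stationary chains. By continuity, their mixing coefficients have sum at most $\varphi$ for small $t$. If $\varphi=0$, both are independent sequences.

Put $X_i=U_i-\xi_i$, where the $U_i$ are i.i.d., independent of the chain, with any fixed law on $(0,1]$. This does not increase the mixing coefficients. The marginal is continuous or discrete as $U_1$ is, and $F_\pm(0)=q\pm t$.

In the likelihood ratios, the eigenvector factors telescope and the boundary factors tend to $1$ as $t\to0$. So, for small $t$ and every path $\xi=(\xi_1,\dots,\xi_n)$,
$$\mathbf P_\pm(\xi)\ge\tfrac12\mathbf P_0(\xi)\exp\{\lambda_\pm(B_n-nq)-n\Lambda_q(\lambda_\pm)\}.$$
Put $y=t\sqrt n/s$. Jensen's inequality and $\mathbf E_0|B_n-nq|\le s\sqrt n$ give
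$$\alpha_n:=\frac12\sum_\xi\min\{\mathbf P_+(\xi),\mathbf P_-(\xi)\}\ge\frac14\exp\Big\{-(1+O(t))\Big(\frac{y^2}2+y\Big)\Big\}.$$
Use $y\le\eta y^2+1/\eta$, and choose $H$, $\eta$ and $t_0$ suitably. This yields
$$\alpha_n\ge c\exp\{-(1+\varepsilon)nt^2/(2\sigma_q^2)\},\qquad c=c(\varphi,q,\varepsilon)>0.\tag{21}$$

Every test between the two sequences has average error probability at least $\alpha_n$, even if it observes both $\xi$ and the $U_i$. If $\tilde x>0$, the rank error under $F_+$ is at least $t$. If $\tilde x\le0$, the rank error under $F_-$ is at least $t$. This proves (4). □

**Proof of Theorem 1(iii).** Use the same two sequences with $q=1/2$, so that $2\sigma_q^2=v/2$. Comparing an estimator of $F(0)$ with $1/2$ gives a test between them. Under one of the two laws, its error is therefore at least $t$ with probability at least $\alpha_n$. Fix $\varepsilon$ and $t\le t_0$, and let $n\to\infty$. By (21), no constant larger than $2(1+\varepsilon)/v$ is possible, and $\varepsilon$ is arbitrary. □

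**Remark 1.** The constant of [1] satisfies
$$b_q-2\sigma_q^2=4\varphi\min(q,1-q)\,|1-2q|.$$
For $\varphi>0$, it is thus optimal at the median and can be reduced at every other level. For the sample quantile, (4) also holds with uniform marginals, because the map $X_i\mapsto F(X_i)$ preserves its rank error when $F$ is continuous.

We now return to $L$ coordinates, indexed by $j$, and write $d_j(q)$ for the rank error of $\hat x_{jn}(q)$.

**Corollary 1.** *Suppose that each coordinate sequence belongs to $\mathcal P(\varphi)$, with arbitrary dependence between coordinates.*

*(i) With $C$ as in (2), for all $n$, $L$ and $t>0$,*
$$\mathbf P\Big(\max_j\sup_qd_j(q)\ge t\Big)\le CLe^{-2nt^2/v},\qquad\mathbf P\Big(\frac1L\sum_j\sup_qd_j(q)\ge t\Big)\le eCe^{-2nt^2/v}.$$

*(ii) Fix $q$ and $\varphi$, let $L\to\infty$ and $\log L/n\to0$, and put $t_n=a\sigma_q\sqrt{2\log L/n}$. If $a>1$, then $\mathbf P(\max_jd_j(q)\ge t_n)\to0$ uniformly over the class. If $0<a<1$, then for any estimators, the worst-case probability that some coordinate has rank error at least $t_n$ tends to $1$.*

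**Proof.** (i) The first bound follows from (1) and (2). For the second, put $\lambda=4nt/v$. By (2), $\mathbf P(D_n>y)\le Ce^{-2nt^2/v-\lambda(y-t)}$ for every real $y$. Integration gives $\mathbf E(1+\lambda(D_n-t))_+\le eCe^{-2nt^2/v}$. Apply (1), Jensen's inequality for the average over $j$, and Markov's inequality.

(ii) The first assertion follows from (3) and a union bound. For the second, take independent coordinates, each following one of the two sequences in the proof of (4), with independent uniform signs. Given the data, the signs remain independent. So any rule identifies them all with probability at most $(1-\alpha_n)^L$. By (21), $L\alpha_n\ge cL^{1-(1+\varepsilon)a^2}\to\infty$ for small $\varepsilon$. Estimates with all rank errors below $t_n$ would identify every sign. □

**Remark 2.** In the discrete setting of [1, Theorem 1(ii)], every value other than the true quantile has rank error at least a gap $c_q>0$. Corollary 1(i) bounds the probability of any error by $CL\exp\{-2nc_q^2/v\}$, whereas the exponent in [1] is of order $\sqrt{n\log L}$. Taking $U_i$ uniform on $\{1/2,1\}$ in the proof of (4) gives examples with $c_q=t$ for small $t$. Thus the minimax error exponent per observation, for one coordinate, is $(1+o(1))c_q^2/(2\sigma_q^2)$ as $c_q\to0$.

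## 5. Discussion

Over the class $\mathcal P(\varphi)$, dependence changes the DKW exponent by replacing $n$ with $n/(1+4\varphi)$, and no estimator avoids this loss. At a single level and for small deviations, the best possible replacement for $b_q$ is $2\sigma_q^2$.

The constant $C$ produced by our proof is large, so Theorem 1(ii) is the form suited to numerical confidence bands. We do not know whether (2) holds with Massart's constant $C=2$. We also leave open the exact minimax exponent for a fixed deviation $t$ that is not small.

## References

1. Peng, L.; Han, D. The convergence rate of high-dimensional sample quantiles for φ-mixing observation sequences. *Mathematics* **2021**, *9*, 647.
2. Dvoretzky, A.; Kiefer, J.; Wolfowitz, J. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **1956**, *27*, 642–669.
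3. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **1990**, *18*, 1269–1283.
4. Rio, E. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris Sér. I* **2000**, *330*, 905–908.
5. Chazottes, J.-R.; Collet, P.; Külske, C.; Redig, F. Concentration inequalities for random fields via coupling. *Probab. Theory Relat. Fields* **2007**, *137*, 201–225.
6. Kontorovich, L.; Ramanan, K. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.* **2008**, *36*, 2126–2158.
7. Kontorovich, A.; Weiss, R. Uniform Chernoff and Dvoretzky–Kiefer–Wolfowitz-type inequalities for Markov chains and related processes. *J. Appl. Probab.* **2014**, *51*, 1100–1113.
8. Samson, P.-M. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* **2000**, *28*, 416–461.
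9. Paulin, D. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* **2015**, *20*, no. 79.
10. Jerison, D.C. A data-dependent DKW inequality for regenerative Markov chains. *arXiv* **2026**, arXiv:2606.30866.
11. Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*; Springer: Berlin, Germany, 2017.
12. León, C.A.; Perron, F. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **2004**, *14*, 958–970.
13. Fan, J.; Jiang, B.; Sun, Q. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* **2021**, *22*; section numbers refer to arXiv:1802.00211.
14. Dedecker, J.; Merlevède, F.; Peligrad, M.; Utev, S. Moderate deviations for stationary sequences of bounded random variables. *Ann. Inst. Henri Poincaré Probab. Stat.* **2009**, *45*, 453–476.
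15. Gordin, M.I. The central limit theorem for stationary processes. *Soviet Math. Dokl.* **1969**, *10*, 1174–1176.
16. Bentkus, V. On Hoeffding's inequalities. *Ann. Probab.* **2004**, *32*, 1650–1673.
17. Kalai, A.; Vempala, S. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* **2005**, *71*, 291–307.
18. Abernethy, J.; Lee, C.; Sinha, A.; Tewari, A. Online linear optimization via smoothing. In *Proceedings of the 27th Conference on Learning Theory*, 2014.
19. Rogozin, B.A. An estimate for concentration functions. *Theory Probab. Appl.* **1961**, *6*, 94–97.
20. Talagrand, M. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **1994**, *22*, 28–76.
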